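\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\title{The Optimal Download Cost of Dynamic Cache Aided Private Information Retrieval: Exact for Two Messages on One or Two Databases, and Within One Message on a Single Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\maketitle

\begin{abstract}
The problem of dynamic cache aided private information retrieval (PIR) is studied. A user makes an unending sequence of retrievals from $K$ messages of $L$ symbols each, replicated at $N$ non-colluding databases, and no database may learn anything about the sequence. The user has a hidden cache of $SL$ symbols, which may be coded arbitrarily and rewritten after every retrieval. All downloads are charged, including those that refresh the cache. Queries and private randomness are independent of the messages and are not charged. Tandon asked whether such a cache improves on memory sharing, and what the optimal tradeoff is.

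We determine the optimal long-run normalized download cost $D^*(S)$ for every $S$ when $K=2$ and $N\in\{1,2\}$. The tradeoff has infinitely many corner points. They are attained by treating messages as bivariate polynomials and queries as lines. For $N=1$ and every $K$ and $S$, we determine $D^*(S)$ with additive error less than one; at half-integer $S$ the estimate is $K/(2S+1)$. For all $N$ and $K\ge2$, we show that $D^*(S)=(1-S)(1+\frac1N+\ldots+\frac1{N^{K-1}})$ when $S\le 1/(N^{2K-2}+N^{K-1}+1)$. Hence memory sharing is strictly suboptimal for all $0<S<K$. The converses apply to nonlinear schemes. The full tradeoff for general $(N,K)$ remains open.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user fetches one of $K$ messages from $N$ replicated, non-colluding databases, and no database learns which one \cite{Chor}. For long messages, Sun and Jafar \cite{SunJafar} showed that the least download per desired symbol is
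\begin{align}
\Phi=1+\frac1N+\ldots+\frac1{N^{K-1}}.
\end{align}
Tandon \cite{Tandon} gave the user a cache as large as $S$ messages. He proved that if the databases know what is cached, the optimal cost is $(1-S/K)\Phi$. This cost is attained by \emph{memory sharing}: store part of each message and run ordinary PIR on the rest.

A hidden cache can do better in a single retrieval. Wei, Banawan and Ulukus \cite{Wei} showed that with an unknown uncoded cache, the cost drops to the non-private value $1-S/K$ once $S/K\ge1/(N+1)$. Their model supplies the secret cache for free. However, queries that exploit a cache generally disclose something about it, so the user must keep renewing it. For this reason \cite{Tandon} ends by proposing \emph{dynamic} cache aided PIR, in which renewal is paid for, and raises two questions. Can memory sharing still be improved? What is the optimal tradeoff?

Several lines of work are related. Side information consisting of whole messages was studied in \cite{Kadhe}, and versions that keep it private, and hence reusable, in \cite{Chen,Reusable}. Scalar-linear retrieval from one server over several rounds, with side information that accumulates, was studied in \cite{Kazemi}. Closest to the dynamic problem is PIR with client preprocessing \cite{CK,Piano}. There, Ishai, Shi and Wichs \cite{ISW} gave information-theoretic single-server schemes and a nearly tight bound on storage versus bandwidth. Hoover, Persiano and Yeo \cite{HPY} proved lower bounds of order $K/S$ in broad cryptographic models. These works treat short entries and determine orders of growth. They do not determine a capacity for long messages.

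\textbf{Contribution of this work--} We obtain three results on the dynamic problem, with no restriction on how the cache is coded or updated.

The main result is the complete tradeoff for two messages on one or two databases (Theorem~\ref{two}). For example, with $N=K=2$ and $S=1$, memory sharing costs $3/4$, a secret cache supplied for free gives $1/2$, and the dynamic optimum is $6/11$. The converse rests on a new inequality over windows of rounds, which measures how quickly the user must learn about a message that it never requests. Every window length of two or more contributes a face of the tradeoff. The matching scheme slides a window of secret lines across the affine plane.

For a single database and any $K$ and $S$, we find the optimal cost to within one message (Theorem~\ref{single}). This gives the capacity, including its leading constant, whenever $S=o(K)$. For any $N$ and $K$, we find the exact cost for sufficiently small caches (Theorem~\ref{small}).

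\section{Dynamic Cache Aided PIR: Problem Statement}

Let $N\ge1$, $K\ge2$ and $S\in[0,K]$. The messages $W_1,\ldots,W_K$ are independent and uniform on $\F_q^L$, and every database stores all of them. The user has private randomness $\Omega$, independent of the messages. Before round $t=1,2,\ldots$ it holds a cache $Z_t$ of at most $SL$ symbols. The initial cache $Z_1$ is any function of $(\Omega,W_{1:K})$. It can be filled by downloading the library once, which does not change the long-run cost.

In round $t$ the user learns its demand $\theta_t\in[K]$. It sends database $n$ a query $Q_{n,t}$, which is a function of $(\Omega,\theta_{1:t})$. The answer $A_{n,t}$ is a function of $(Q_{n,t},W_{1:K})$, and the query determines its length. Write $A_t=(A_{1,t},\ldots,A_{N,t})$. For every demand sequence we require
\begin{align}
&\text{$W_{\theta_t}$ and $Z_{t+1}$ are functions of $(\Omega,\theta_{1:t},Z_t,A_t)$},\label{decode}\\
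&\text{for all $n,t$, the law of $(Q_{n,1},\ldots,Q_{n,t})$ does not depend on $\theta_{1:t}$}.\label{privacy}
\end{align}
Thus anything used to refresh the cache must arrive in the answers. The storage limit applies to the message-dependent data carried from one round to the next. As in \cite{SunJafar,Tandon,Wei}, uploads are not charged, and neither is the description of what is cached. In our schemes these do not grow when the same queries are applied to many blocks of a long message.

The cost of a scheme is
\begin{align}
D=\limsup_{\tau\to\infty}\frac1{\tau L}\sum_{t=1}^{\tau}\sum_{n=1}^N \mathbb{E}\big[\text{length of }A_{n,t}\big].
\end{align}
By (\ref{privacy}), it is the same for all demand sequences. Let $D^*(S)$ be the infimum of $D$ over all $q$, $L$ and schemes. The capacity is $C^*(S)=1/D^*(S)$. Throughout, we write
\begin{align}
r=1-S/K.
\end{align}

\section{Main Results and Insights}

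Call $(S,D)$ \emph{attainable} if, for every sufficiently large prime $q$, some scheme over $\F_q$ has storage $S$ and cost $D$. The points $(0,\Phi)$ and $(K,0)$ are attainable. The following lemma is the dynamic form of \cite[Lemma 1]{Tandon}.

\begin{Lem}\label{share}
If $(S,D)$ lies on the segment between two attainable points, then $D^*(S)\le D$.
\end{Lem}

\textit{Proof of Lemma \ref{share}--} For a rational weight, split each message into two parts and run the two schemes on them with independent randomness. For an irrational weight, approximate by rational weights that use no more storage. \hfill$\square$

\medskip
For $d\ge N+1$ define
\begin{align}
L_d=\binom{d+1}2+\binom N2,\qquad P_d=\left(2-\frac{N(2d-1)}{L_d},\ \frac{Nd}{L_d}\right).\label{corners}
\end{align}
The first coordinate of $P_d$ increases to $2$, since $(2d-1)L_{d+1}-(2d+1)L_d=d^2-1-N^2+N>0$. Let $\Delta_N$ be the function on $[0,2]$ with $\Delta_N(2)=0$ whose graph joins by line segments the points
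\begin{align}
\left(0,\ 1+\frac1N\right),\quad P_*=\left(\frac1{N^2+N+1},\ \frac{(N+1)^2}{N^2+N+1}\right),\quad P_{N+1},\quad P_{N+2},\quad\ldots
\end{align}

\begin{Theo}\label{two}
Let $K=2$. If $N\in\{1,2\}$, then
\begin{align}
D^*(S)=\Delta_N(S)\qquad\text{for all }S\in[0,2].
\end{align}
If $N\ge3$, then $D^*(S)\ge\Delta_N(S)$, with equality for $S\le\frac{N+2}{N^2+N+1}$. For every fixed $N$, as $r\to0$,
\begin{align}
D^*(S)=r+\frac{r^2}{4N}+O(r^3).\label{second}
\end{align}
\end{Theo}

For $N=K=2$, the first corner points compare with memory sharing as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccccc}
$S$&$0$&$1/7$&$4/7$&$8/11$&$7/8$&$1$&$32/29$\\\hline
$D^*(S)$&$3/2$&$9/7$&$6/7$&$8/11$&$5/8$&$6/11$&$14/29$\\
memory sharing&$3/2$&$39/28$&$15/14$&$21/22$&$27/32$&$3/4$&$39/58$
\end{tabular}
\end{center}
With two messages, privacy adds $r/N$ to the cost when the cache is public. By (\ref{second}), it adds only about $r^2/(4N)$ when the cache is dynamic and large.

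Next, let $\varphi$ be the piecewise linear function with $\varphi(S)=1/(2S+1)$ at $S=0,\frac12,1,\frac32,\ldots$. Explicitly,
\begin{align}
\varphi(S)=\frac{2(T-S)}{T(T+1)},\qquad T=\lfloor2S\rfloor+1.\label{phi}
\end{align}

\begin{Theo}\label{single}
Let $N=1$. For all $K$ and $S$,
\begin{align}
(K-\lfloor2S\rfloor)\,\varphi(S)\ \le\ D^*(S)\ \le\ 1+(K-1)\,\varphi(S).
\end{align}
Hence $|D^*(S)-K\varphi(S)|<1$, and $D^*(S)/(K\varphi(S))\to1$ when $K\to\infty$ with $S=o(K)$.
\end{Theo}

For integer $S=o(K)$, one database can therefore sustain the rate $(1+o(1))(2S+1)/K$ forever, and no higher rate. A public cache gives $1/(K-S)$.

\begin{Theo}\label{small}
For all $N$, $K$ and $S$, we have $D^*(S)\ge(1-S)\Phi$. Equality holds for
\begin{align}
S\le S_0=\frac1{N^{2K-2}+N^{K-1}+1}.
\end{align}
\end{Theo}

In this range, a dynamic cache is worth exactly as much as a public cache $K$ times larger.

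\begin{Cor}\label{strict}
For all $N\ge1$, $K\ge2$ and $0<S<K$, we have $r<D^*(S)<r\Phi$.
\end{Cor}

\textbf{Conventions for the converses--} Fix a scheme of cost $D$. For a given demand sequence, write $h(\cdot\mid\cdot)=H(\cdot\mid\cdot,\Omega)/L$, in $q$-ary units. Privacy is used only through the following fact.

\begin{quote}
\textit{Invariance.} The value of $h$ on messages and on answers of \emph{one} database does not depend on the demand sequence.
\end{quote}

Indeed, given $\Omega=\omega$, such an entropy is a function of the queries sent to that database, and their law is fixed by (\ref{privacy}).

In particular, $\delta_t=\sum_n h(A_{n,t})$ does not depend on the demands. It lies in $[0,NK]$ and is at most the normalized expected download of round $t$. To \emph{average} an inequality among finitely many bounded sequences, we take means over the first $\tau$ rounds and let $\tau\to\infty$ along a subsequence on which all these means converge. Shifting the time index does not change an average, and the average of $\delta_t$ is at most $D$.

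Each inequality below uses decodability a bounded number of times. By Fano's inequality, the converses also hold for sequences of schemes whose error probability per round vanishes uniformly.

\medskip
\textit{Proof of Theorem \ref{two}, converse--} We allow any $K$ at first. Suppose that the user requests $W_1$ in every round. Let $V$ denote all messages other than $W_2$, and put
\begin{align}
u_t=h(W_2\mid Z_t,V),\qquad e_t=h(A_t\mid Z_t,V).
\end{align}
Here $u_t$ is what the cache lacks of $W_2$, and $e_t$ is what round $t$ teaches about $W_2$.

The cache $Z_t$ is fixed before $\theta_t$ is known. Considering the demand $\theta_t=k$ gives $h(W_k\mid Z_t)\le\delta_t$ for every $k$. For the actual demand we have the stronger bound
\begin{align}
\delta_t\ge h(A_t\mid Z_t)=h(W_1\mid Z_t)+h(A_t\mid Z_t,W_1)\ge h(W_1\mid Z_t)+e_t.\nonumber
\end{align}
It follows that
\begin{align}
K-S\le h(W_{1:K}\mid Z_t)\le\sum_{k\ne2}h(W_k\mid Z_t)+u_t\le(K-1)\delta_t-e_t+u_t.\nonumber
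\end{align}
The averages $u$ and $e$ therefore satisfy
\begin{align}
u\le D,\qquad u-e\ge Kr-(K-1)D.\label{ue}
\end{align}

The next lemma forces $e$ to be positive. Each round could have been a request for $W_2$. So each database must keep sending information about $W_2$ that it has not sent recently, even while only $W_1$ is requested. The cache alone cannot account for that information for long.

\begin{Lem}\label{window}
For all $s\ge1$ and $T\ge1$,
\begin{align}
(T+N)\,u_s-\sum_{i=0}^{T-1}(T-1-i+N)\,e_{s+i}\le N.
\end{align}
\end{Lem}

Lemma \ref{window} is proved in the Appendix. Put $d=T+N$ and $\kappa_d=\binom T2+NT=\binom d2-\binom N2$. Averaging over $s$ gives
\begin{align}
d\,u-\kappa_d\,e\le N\qquad(d\ge N+1).\label{avg}
\end{align}
For $d\ge N+2$ we have $\kappa_d\ge d$, so by (\ref{ue}),
\begin{align}
N\ge\kappa_d(u-e)-(\kappa_d-d)u\ge K\kappa_d\,r-(K\kappa_d-d)D.\nonumber
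\end{align}
Equivalently,
\begin{align}
D\ge r+\frac{d\,r-N}{K\kappa_d-d}\qquad(d\ge N+2).\label{face}
\end{align}

Now take $K=2$. At the point $P_j$ we have $r=N(2j-1)/(2L_j)$ and $D-r=N/(2L_j)$. Since $L_d=d^2-\kappa_d$ and $L_{d-1}=d(d-1)-\kappa_d$, for both $j=d$ and $j=d-1$ we get
\begin{align}
d\,r-N=\frac{N(2\kappa_d-d)}{2L_j}.\nonumber
\end{align}
So the line in (\ref{face}) passes through $P_{d-1}$ and $P_d$.

Two segments remain. For $d=N+1$ and $d=N+2$, inequality (\ref{avg}) reads
\begin{align}
(N+1)u-Ne\le N,\qquad (N+2)u-(2N+1)e\le N.\nonumber
\end{align}
Adding $N-1$ times the first to the second gives $(N^2+N+1)(u-e)\le N^2$. With (\ref{ue}), this yields
\begin{align}
S+D\ge2-\frac{N^2}{N^2+N+1}.
\end{align}
This line passes through $P_*$ and $P_{N+1}=\big(\frac{N+2}{N^2+N+1},\frac{N^2+N}{N^2+N+1}\big)$. Finally, the bound $D\ge(1-S)(1+1/N)$ of Theorem \ref{small}, proved independently below, covers the first segment. Hence $D^*\ge\Delta_N$. \hfill$\square$

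\medskip
\textit{Proof of Theorem \ref{two}, achievability--} The user will know each message modulo a secret subspace that moves with time. We first list the properties that these subspaces need.

A \emph{pad} is a sequence $c=(c_t)_{t\in\Z}$ with entries in $\Z_{N+1}$. An \emph{$(L,d)$ design} consists, for each sufficiently large prime $q$, of linear maps
\[
M_{t,a}:\F_q^L\to\F_q^d\qquad(t\in\Z,\ a\in\Z_{N+1})
\]
and subspaces $X_t(c)\subseteq\F_q^L$. Writing $X_t^-(c)=X_t(c)\cap\ker M_{t,c_t}$, we require the following for all $t$ and $c$.
\begin{itemize}
\item[(P1)] $\dim X_t(c)=Nd$, \ $\dim X_t^-(c)=N(d-1)$, \ and $X_t^-(c)\subseteq X_{t+1}(c)$.
\item[(P2)] The map $x\mapsto(M_{t,c_t+1}x,\ldots,M_{t,c_t+N}x)$ is injective on $X_t(c)$.
\item[(P3)] The number of distinct tuples $(X_t(c),c_t,M_{t,0},\ldots,M_{t,N})$ is bounded independently of $q$.
\end{itemize}

\begin{Lem}\label{scheme}
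Let $K=2$. If an $(L,d)$ design exists, then $\big(2-\frac{N(2d-1)}L,\ \frac{Nd}L\big)$ is attainable.
\end{Lem}

\textit{Proof of Lemma \ref{scheme}--} The user draws two pads $c^1,c^2$ with independent uniform entries. Set $\theta_0=1$. Before round $t$, the cache holds
\begin{align}
W_k\bmod X_t^-(c^k)\ \text{ for }k=\theta_{t-1},\qquad W_k\bmod X_t(c^k)\ \text{ for }k\ne\theta_{t-1}.\label{cache}
\end{align}
This takes $2L-N(2d-1)$ symbols.

Fix public invertible $d\times d$ matrices $G_{k,n}$, to be chosen below. The query to database $n$ is a pair $(a_1,a_2)$, where $a_k=c^k_t+n$ if $k=\theta_t$, and $a_k=c^k_t$ otherwise. The answer is
\begin{align}
A_{n,t}=G_{1,n}M_{t,a_1}W_1+G_{2,n}M_{t,a_2}W_2.
\end{align}
The total download is $Nd$ symbols per round. Each database sees independent uniform pairs whatever the demands are, so (\ref{privacy}) holds.

Let $k=\theta_t$, and let $j$ be the other index. We claim that after round $t$ the user knows $W_k$ and $W_j\bmod X_t^-(c^j)$. By the inclusion in (P1), it can then form the cache (\ref{cache}) for round $t+1$.

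Suppose $\theta_{t-1}=j$. Then $W_j\bmod X_t^-(c^j)$ is already cached, and it determines $M_{t,c^j_t}W_j$. The user removes this term from all the answers and recovers $W_k$ by (P2).

Suppose $\theta_{t-1}=k$. The user subtracts the contributions of fixed representatives of the two cached cosets. What remains is the value of the linear map
\begin{align}
(x,z)\mapsto\big(G_{k,n}M_{t,c^k_t+n}\,x+G_{j,n}\,z\big)_{n\in[N]},\qquad x\in X_t^-(c^k),\quad z\in M_{t,c^j_t}X_t(c^j).\label{square}
\end{align}
The domain and the target both have dimension $Nd$. If the map is invertible, the user obtains $W_k$ and $M_{t,c^j_t}W_j$. Together with $W_j\bmod X_t(c^j)$, the latter determines $W_j\bmod X_t^-(c^j)$, as claimed.

The determinant of (\ref{square}) is a polynomial of degree at most $Nd$ in the entries of the matrices $G$. To see that it is not the zero polynomial, set every $G_{k,n}$ equal to the identity. By (P2), the vectors $x$ then map onto a subspace of codimension $N$. The matrices $G_{j,n}$ can be chosen to map the $N$-dimensional space of vectors $z$ onto a complement.

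By (P3), only boundedly many such determinants occur. Their product with all the $\det G_{k,n}$ is a nonzero polynomial of bounded degree. For large $q$ it is nonzero at some point, and this point gives the required matrices. \hfill$\square$

\begin{Lem}\label{designs}
An $(L,d)$ design exists in each of the following cases:
\begin{itemize}
\item[(i)] $N\ge1$, $d=N+1$, and $L=N^2+N+1$;
\item[(ii)] $N=1$, $d\ge2$, and $L=\binom{d+1}2$;
\item[(iii)] $N\ge2$, $d\ge N+1$, and $L=\binom{d+1}2+(N-2)d+1$.
\end{itemize}
\end{Lem}

Lemma \ref{designs} is proved in the Appendix. As an example, take $N=2$ and $d=3$. A message is a polynomial in the $7$-dimensional space spanned by $x(y-x)(y-2x)$ and the polynomials of degree at most $2$. Round $t$ offers three parallel lines, whose slope alternates between $1$ and $2$. The maps $M_{t,a}$ restrict a polynomial to these lines, and the pad selects one of them, $\ell_t=0$. The secret subspace is
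\[
X_t=\mathrm{span}\{1,x\}\cdot\mathrm{span}\{\ell_{t-2}\ell_{t-1},\ \ell_{t-1}\ell_t,\ \ell_t\ell_{t+1}\}.
\]
The two unselected lines determine all six coordinates of $X_t$. The selected line reveals the two oldest coordinates. Two new ones then take their place, so the undesired symbols in the answers refresh the cache.

We now finish the proof of Theorem \ref{two}. The point $P_*$ is attained by the scheme of Theorem \ref{small}. For every $N$, Lemmas \ref{scheme} and \ref{designs}(i) attain $P_{N+1}$. For $N=1$ and $N=2$, the lengths in Lemma \ref{designs}(ii) and (iii) equal $L_d$, so every $P_d$ is attained. Lemma \ref{share} gives the claimed equalities.

For (\ref{second}), fix $N$. Both the points $P_d$ and the points attained through Lemma \ref{designs}(ii) or (iii) have $r=N(2d-1)/(2L)$ and $D-r=N/(2L)$, with $L=d^2/2+O(d)$. Thus
\[
r=\frac{2N}d+O(d^{-2}),\qquad D-r=\frac N{d^2}+O(d^{-3}).
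\]
These estimates also hold on the segment from the $d$th point to the next. So the lower and upper bounds both equal $r+r^2/(4N)+O(r^3)$. \hfill$\square$

\medskip
\textit{Proof of Theorem \ref{single}--} The scheme uses the two-server query of \cite{Chor} with one answer stored in advance, following \cite{CK}. As in \cite{Piano,ISW}, the stored answers are computed while streaming the library. We stagger the streaming over different parts of the messages, which halves the storage.

Fix $T\ge1$ and take $L=T$. For $i\in\Z_T$, let the \emph{slice} $w_i\in\F_q^K$ consist of the $i$th symbols of all the messages. Let $b_1,\ldots,b_K$ be the standard basis of $\F_q^K$. The user draws independent uniform vectors $v_{t,i}\in\F_q^K$.

Before round $t$, let $t_i\ge t$ be the first round congruent to $i$ modulo $T$. The cache holds $\langle v_{t',i},w_i\rangle$ for all $i$ and all $t\le t'<t_i$. This is $0+1+\ldots+(T-1)$ symbols, so $S=(T-1)/2$.

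In round $t$ the user downloads the whole slice $w_{t\bmod T}$, and computes from it the $T-1$ new cached symbols. For every other $i$, it downloads $\langle v_{t,i}+b_{\theta_t},w_i\rangle$ and subtracts the cached $\langle v_{t,i},w_i\rangle$, which it then discards. This gives all of $W_{\theta_t}$. The vectors sent are independent and uniform, so the scheme is private. Its cost is $(K+T-1)/T=1+(K-1)\varphi(S)$. Lemma \ref{share} extends the upper bound to all $S$.

The converse adapts a chain argument from coded caching \cite{YMA}. Let $T=\lfloor2S\rfloor+1$. We may assume $T\le K$, since otherwise the bound is trivial. Fix $s$ and put $Y_j=(A_s,\ldots,A_{s+j-1})$. Choose distinct indices $k_1,\ldots,k_T$ in turn, where $k_j$ maximizes
\[
\beta_j=h(W_{k_j}\mid Y_j,W_{k_1},\ldots,W_{k_{j-1}}).
\]
By invariance, these quantities do not depend on the demands. Under this conditioning, the $K-j+1$ remaining messages have joint entropy at least $K-j+1-h(Y_j)$. Hence
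\begin{align}
\beta_j\ge1-\frac{h(Y_j)}{K-j+1}\ge1-\frac{\delta_s+\ldots+\delta_{s+j-1}}{K-T+1}.\label{beta}
\end{align}

Now let the demands in rounds $s,\ldots,s+T-1$ be $k_1,\ldots,k_T$. By (\ref{decode}), $W_{k_j}$ is determined by $(\Omega,Z_s,Y_j)$. Put $z_j=h(Z_s\mid Y_j,W_{k_1},\ldots,W_{k_j})$, with $z_0=h(Z_s)$. Then
\[
z_{j-1}\ge h(Z_s\mid Y_j,W_{k_1},\ldots,W_{k_{j-1}})=\beta_j+z_j.
\]
So $S\ge z_0\ge\sum_j\beta_j$. Substituting (\ref{beta}) and averaging over $s$ gives
\[
S\ge T-\frac{T(T+1)}{2(K-T+1)}\,D.
\]
By (\ref{phi}), this is the lower bound. The last two claims follow from $\lfloor2S\rfloor\varphi(S)\le(T-1)/T<1$ and $\varphi(S)\ge1/(2S+1)$. \hfill$\square$

\medskip
\textit{Proof of Theorem \ref{small}--} The converse needs only one round. It is the recursion of \cite{SunJafar}, with the cache treated like a low-traffic database in \cite{Asym}. Fix $t$ and put $\mu_k=\frac1N\sum_n h(A_{n,t}\mid W_{1:k})$. By invariance, $\mu_k$ does not depend on the demands. Taking $\theta_t=k$,
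\begin{align}
N\mu_{k-1}\ge h(A_t\mid W_{1:k-1})&=1-h(W_k\mid A_t,W_{1:k-1})+h(A_t\mid W_{1:k})\nonumber\\
&\overset{(a)}{\ge}1-S+\mu_k,\nonumber
\end{align}
where $(a)$ uses $h(W_k\mid A_t)\le h(Z_t)\le S$. Since $\mu_K=0$, we get $\delta_t=N\mu_0\ge(1-S)\Phi$.

For achievability, we use the following properties of the Sun--Jafar scheme \cite{SunJafar}. Messages have $N^K$ symbols. The user downloads $\Phi N^K$ sums of symbols according to a fixed template for its demand, and recovers the desired message. For each message, the template includes $N$ distinct symbols that are downloaded alone, one from each database. The scheme is private when the symbols of each message are assigned to the template by independent uniform permutations. For $N=1$, the scheme downloads everything.

Since the scheme only forms sums, its symbols may be vectors. It also stays private if the permutations are replaced by independent uniform injections into a larger set of symbols. Indeed, such an injection is distributed as a uniform permutation followed by an independent uniform injection.

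Put $m=N^K+N$ and $L=N^Km+N^2$. Encode each message by an $[m^2,L]$ MDS code, and write the codeword as an $m\times m$ array. The \emph{lines} of round $t$ are the rows if $t$ is even, and the columns if $t$ is odd. For each $k$ and each $t\ge0$, the user independently draws a uniform set $C_{k,t}$ of $N$ lines of round $t$. Let $B_{k,t}$ be the $N\times N$ block of the $k$th array where $C_{k,t-1}$ crosses $C_{k,t}$. The cache is
\begin{align}
Z_t=B_{1,t}+\ldots+B_{K,t},
\end{align}
so $S=N^2/L=S_0$.

In round $t$, run the Sun--Jafar scheme with whole lines as its symbols. For $k\ne\theta_t$, use a uniform injection subject to sending the $N$ symbols that are downloaded alone onto $C_{k,t}$. For $k=\theta_t$, use a uniform bijection onto the $N^K$ lines outside $C_{k,t}$. The set $C_{k,t}$ is uniform and affects the queries of no other round. So the injections are uniform and independent over all $k$ and $t$, and (\ref{privacy}) holds.

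For each $k\ne\theta_t$, the user learns the lines in $C_{k,t}$. These contain both $B_{k,t}$ and $B_{k,t+1}$. Subtracting the blocks $B_{k,t}$ from $Z_t$ gives $B_{\theta_t,t}$. With the $N^K$ recovered lines, the user has $L$ distinct entries of the desired array. It can therefore decode $W_{\theta_t}$ and form $Z_{t+1}$. The cost is $\Phi N^Km/L=(1-S_0)\Phi$. Lemma \ref{share} covers $0\le S\le S_0$. \hfill$\square$

\medskip
\textit{Proof of Corollary \ref{strict}--} For the lower bound, take $d>\max(N+1,N/r)$ in (\ref{face}). For the upper bound, the attainable point $(S_0,(1-S_0)\Phi)$ lies strictly below the segment from $(0,\Phi)$ to $(K,0)$. Apply Lemma \ref{share} on each side of this point. \hfill$\square$

\section{Conclusions and Discussion}

We determined the tradeoff of dynamic cache aided PIR exactly for two messages on one or two databases, to within one message for a single database, and exactly for small caches in general. For all $N$, all $K\ge2$ and all $0<S<K$, the optimal cost is strictly below memory sharing. It is also strictly above the non-private cost, which a large secret cache would reach if it were supplied for free.

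Three cases remain open. For $K=2$ and $N\ge3$, the converse asks for designs of length $\binom{d+1}2+\binom N2$. For $d\ge N+2$ ours have length $\binom{d+1}2+(N-2)d+1$, and we do not know which side can be improved. For $N=1$, the additive error in Theorem \ref{single} matters when $S$ is a constant fraction of $K$. For $N\ge2$ and $K\ge3$, our results are exact only up to $S_0$, which is exponentially small in $K$.

\section{Appendix: Proofs of Lemmas \ref{window} and \ref{designs}}

\textit{Proof of Lemma \ref{window}--} In the run where every demand is $1$, define
\[
\mathcal H_j=(V,Z_s,A_s,\ldots,A_{s+j-1}),\qquad U_j=h(W_2\mid\mathcal H_j).
\]
By (\ref{decode}), $Z_{s+j}$ is determined by $(\Omega,\mathcal H_j)$. Since answers are determined by $\Omega$ and the messages,
\[
U_j-U_{j+1}=h(A_{s+j}\mid\mathcal H_j)\le e_{s+j}.
\]
As $U_0=u_s$, this gives
\begin{align}
U_j\ge u_s-\sum_{i=0}^{j-1}e_{s+i}.\label{slow}
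\end{align}

Fix $j$, and change only the demand of round $s+j$ to $2$. Let $A'_1,\ldots,A'_N$ be the answers in that round. The earlier rounds and $Z_{s+j}$ are unchanged. Then
\begin{align}
U_j&\overset{(a)}{\le}h(A'_1,\ldots,A'_N\mid\mathcal H_j)\nonumber\\
&\le\sum_{n=1}^N h(A'_n\mid V,A_{n,s},\ldots,A_{n,s+j-1})\nonumber\\
&\overset{(b)}{=}\sum_{n=1}^N h(A_{n,s+j}\mid V,A_{n,s},\ldots,A_{n,s+j-1}),\nonumber
\end{align}
where $(a)$ holds because $W_2$ is decodable in the changed run, and $(b)$ is invariance. The last expression refers only to the original run. Summing over $j=0,\ldots,T-1$ and using the chain rule,
\begin{align}
\sum_{j=0}^{T-1}U_j\le\sum_{n=1}^N h(A_{n,s},\ldots,A_{n,s+T-1}\mid V)\le N\,h(\mathcal H_T\mid V)=N(1-U_T).\nonumber
\end{align}
Substituting (\ref{slow}) into $\sum_{j<T}U_j+NU_T\le N$ proves the lemma. \hfill$\square$

\medskip
\textit{Proof of Lemma \ref{designs}--} For (i), encode a vector of $\F_q^L$ by an MDS code into an $(N+1)\times(N+1)$ array. Let $M_{t,a}$ read row $a$ for even $t$, and column $a$ for odd $t$. Let $X_t(c)$ be the hyperplane on which the entry common to line $c_{t-1}$ of round $t-1$ and line $c_t$ of round $t$ vanishes. Its dimension is $L-1=Nd$. The space $X_t^-(c)=\ker M_{t,c_t}$ has dimension $N^2=N(d-1)$ and lies in $X_{t+1}(c)$. The common entry and the other $N$ lines of round $t$ make up $L$ distinct entries, which gives (P2). Property (P3) is immediate.

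We prove (ii) and (iii) together.

\textbf{The message space--} If $N=1$, put $p=d$, and let $\mathcal P$ be the space of polynomials in $\F_q[x,y]$ of degree at most $d-1$. If $N\ge2$, put $p=d-1$, and let $\mathcal P$ be spanned by
\begin{align}
x^iy^j\quad(j\le d-1,\ \ i+j\le d+N-3)\qquad\text{and}\qquad x^{N-1}\prod_{\sigma=1}^{d-1}(y-\sigma x).\label{space}
\end{align}
Counting monomials shows that $\dim\mathcal P$ is the stated value of $L$. We identify $\F_q^L$ with $\mathcal P$.

\textbf{The lines--} Let $\sigma_t\in[p]$ be congruent to $t$ modulo $p$, and put
\[
\ell_{t,a}=y-\sigma_tx-\gamma_{t,a},
\]
where $\gamma_{t,a}$ depends only on $a$ and on $t\bmod2p$. We use the same symbol for this polynomial and for the line on which it vanishes. Choose the intercepts so that these $2p(N+1)$ lines are distinct and no three share a point. For large $q$ this can be done one line at a time.

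The restriction of $f\in\mathcal P$ to $\ell_{t,a}$ is the polynomial $f(x,\sigma_tx+\gamma_{t,a})$. For $N=1$ it has degree at most $d-1$. For $N\ge2$ it has degree at most $d+N-3$, because one factor of the product in (\ref{space}) becomes constant. So for $N\le2$ it has $d$ coefficients, and we take these as $M_{t,a}f$. For $N\ge3$ we first let $M_{t,a}$ be the full restriction, and shorten it at the end.

\textbf{The subspaces--} Given a pad $c$, write $\ell_j=\ell_{j,c_j}$ and $\Pi_j=\ell_j\ell_{j+1}\cdots\ell_{j+d-2}$. Define
\begin{align}
X_t(c)=\Big\{\sum_{j=t-d+1}^{t}g_j(x)\,\Pi_j\ :\ \deg g_j<N\Big\}.\label{X}
\end{align}
This space lies in $\mathcal P$. That is clear for $N=1$. For $N\ge2$, any $d-1$ consecutive rounds use each slope once, so the leading form of $\Pi_j$ is $\prod_{\sigma=1}^{d-1}(y-\sigma x)$. Property (P3) follows from periodicity.

\textbf{Property (P2)--} Put $\lambda_n=\ell_{t,c_t+n}$ for $n\in[N]$. Suppose that $f=\sum_jg_j\Pi_j$ restricts to zero on every $\lambda_n$. We show that every $g_j$ is zero. This proves (P2), and also that $\dim X_t(c)=Nd$.

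Consider an index $j$ with $t-d+2\le j\le t$ such that $\ell_{j-1}$ is not parallel to the lines $\lambda_n$, and suppose that $g_i=0$ for all $i>j$. Every $\Pi_i$ with $t-d+1\le i<j$ has the factor $\ell_{j-1}$. So at the point $\lambda_n\cap\ell_{j-1}$, the polynomial $f$ takes the same value as $g_j\Pi_j$. Each factor of $\Pi_j$ is a line different from $\ell_{j-1}$ and $\lambda_n$, since the rounds involved differ by less than $2p$, and $\ell_t\ne\lambda_n$. As no three lines share a point, $\Pi_j$ is nonzero there. Hence $g_j$ vanishes at the $x$-coordinates of $N$ distinct points of $\ell_{j-1}$. These coordinates are distinct, so $g_j=0$.

Apply this step for $j=t,t-1,\ldots$ in turn. If $N=1$, then $p=d$, and it applies down to $j=t-d+2$. We are left with $f=g_{t-d+1}\Pi_{t-d+1}$. No factor of $\Pi_{t-d+1}$ vanishes identically on $\lambda_1$, so $g_{t-d+1}=0$.

If $N\ge2$, then $p=d-1$, and the step applies down to $j=t-d+3$. We are left with
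\[
f=R\cdot\big(g_{t-d+1}\,\ell_{t-d+1}+g_{t-d+2}\,\ell_t\big),\qquad R=\ell_{t-d+2}\cdots\ell_{t-1}.
\]
The lines $\ell_{t-d+1},\ell_t,\lambda_1,\ldots,\lambda_N$ are parallel and distinct. Call their intercepts $\alpha,\alpha',\eta_1,\ldots,\eta_N$. On $\lambda_n$, the bracket equals
\[
(\eta_n-\alpha)\,g_{t-d+1}(x)+(\eta_n-\alpha')\,g_{t-d+2}(x).
\]
Choose distinct values $x_1,\ldots,x_N$ such that the restriction of $R$ to every $\lambda_n$ is nonzero at all of them. Evaluate $f$ at $x=x_n$ on the two lines $\lambda_n$ and $\lambda_{n+1}$, with indices modulo $N$. This gives two homogeneous equations for $g_{t-d+1}(x_n)$ and $g_{t-d+2}(x_n)$, with determinant $(\eta_n-\eta_{n+1})(\alpha-\alpha')\ne0$. Both polynomials therefore have $N$ roots, and are zero.

\textbf{Property (P1)--} Every product in (\ref{X}) except $\Pi_{t-d+1}$ has the factor $\ell_t$, and $\Pi_{t-d+1}$ does not vanish identically on $\ell_t$. So $X_t^-(c)$ consists exactly of the sums with $g_{t-d+1}=0$. It has dimension $N(d-1)$ and lies in $X_{t+1}(c)$. This completes the proof for $N\le2$.

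\textbf{Shortening for $N\ge3$--} Follow each restriction by a $d\times(d+N-2)$ matrix $\Gamma_{t,a}$, periodic in $t$ with period $2p$. Fix $t$ and $c$. The proof of (P2) used only $(d-2)+2=d$ values of $f$ on each $\lambda_n$. So (P2) holds for some choice of these matrices. Property (P1) is preserved if $\Gamma_{t,c_t}$ is injective on the $N$-dimensional space of restrictions of $X_t(c)$ to $\ell_t$, which is possible since $d\ge N$.

Each of these requirements is therefore guaranteed by the nonvanishing of a nonzero polynomial of bounded degree in the matrix entries. There are boundedly many such polynomials. For large $q$, one choice of the matrices $\Gamma_{t,a}$ meets all the requirements. \hfill$\square$

\end{document}
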